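\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bv}[1]{{\boldsymbol{#1}}}
\newcommand{\script}[1]{\mathcal{#1}}

\begin{document}

\title{A Short Analysis of Max Weight Learning\\ in Unknown Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a slotted queueing system that is controlled in two stages. The first action uncovers a random outcome whose law is unknown, and the second determines bounded arrivals, service rates and penalties. Neely analyzed a max-weight rule that learns from moving averages of exploration samples. If an optimal stationary policy exists and the constraints have slack, the rule can be tuned to stabilize the queues at a cost arbitrarily near the best one compatible with its exploration rate. We give a shorter proof of this result and of its time-varying version. The bounds are unchanged, apart from a necessary correction to one drift constant. The main step is to center each stored cost at its conditional mean on the slot when it was stored. The resulting errors are martingale differences, so the samples need not be made independent of the queues.
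\end{abstract}

\section{Introduction}

The system studied here consists of finitely many queues and runs over slots $t\in\{0,1,2,\ldots\}$. On slot $t$, a controller picks one of $K$ options $k(t)$ and is then shown an outcome $\bv{\omega}(t)$, drawn from an unknown distribution $F_{k(t)}$. It responds with a second action $I(t)$. These three quantities fix the arrivals, the service rates, and a vector of penalties. The controller must keep the queues stable, meet linear constraints on the time average penalties, and make a convex function of those averages small. An example is a wireless transmitter that selects which channels to probe before it selects which user to serve.

If the $F_k$ were known, the controller could take the option with the smallest expected backlog-weighted cost. The Max-Weight Learning Algorithm of Neely \cite{neely} replaces each expectation by an average over the last $W$ slots on which that option was explored. Its guarantee has two parts:
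\begin{itemize}
\item (Performance) Under feasibility and slackness assumptions, a max-weight rule may err by a constant plus a small multiple of its weights and still obey explicit backlog and cost bounds \cite[Theorem 1]{neely}.
\item (Learning) The error of the moving average rule has this form, with a multiple of order $1/\sqrt{W}$ \cite[Theorem 3]{neely}.
\end{itemize}
Theorems 2 and 4 of \cite{neely} let the parameters grow with time. They obtain the exact optimum for the given exploration rate, with a weaker form of stability. We prove all four theorems from first principles and keep their numbering.

The learning part is the difficult one, because the samples in the window have influenced the backlogs that weight them. In \cite{neely} this is handled by a delayed-queue analysis. A second estimator is built by solving the stage-2 problem again for every sample, using an old backlog that is independent of all of them. That estimator is split into one term per queue, a law of large numbers is applied to each term, and two perturbation bounds lead back to the true estimator and its target.

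Our argument works directly with the numbers that the algorithm stores. Each is an unbiased observation of the target \emph{as it stood on that slot}, however the backlog came about, and the target moves at a bounded speed. One scalar variance computation (Lemma \ref{lem:average}) therefore replaces the second estimator, the independence argument, and the splitting by queues. Two other steps also become shorter. Both conclusions of the performance part follow from a pair of numerical bounds on the max-weight value, so no mixed policy has to be analyzed. For growing windows, no tail bound on the number of explorations is needed: a window can be short of samples only if some sample in use dates from initialization, and the age of the samples is already paid for.

Max-weight scheduling goes back to Tassiulas and Ephremides \cite{tass}, and the drift-plus-penalty method is developed in \cite{now}. From \cite{neely} we keep the model, the algorithm, the two comparison policies and the weight that balances them, the reduction to estimation errors, and the bound on the mean age of a window. A journal version appeared as \cite{journal}. We have not examined its proofs, and our comparisons refer to \cite{neely}. Errors proportional to backlog are also treated under a Slater condition in \cite[Section VI]{universal}, where they are likened to multiplicative approximations. Splitting a moving average into a bias and a martingale fluctuation is a familiar device for non-stationary bandits, see Garivier and Moulines \cite{gm}. Work in \cite{ysy} applies the concentration bounds of \cite{gm} to a different max-weight algorithm, which learns service rates. Our contribution is to apply this splitting to the backlog-weighted costs themselves, where second moments suffice.

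\section{The Two-Stage Control Problem}

Inequalities and maxima between vectors are entrywise, and $\norm{\cdot}$ is the $\ell_1$ norm. For any process $\bv{v}(t)$, write $\overline{\bv{v}}(t)\triangleq\frac1t\sum_{\tau=0}^{t-1}\expect{\bv{v}(\tau)}$. The queue vector obeys:
\begin{equation}\label{eq:q}
\bv{Q}(t+1)=\max[\bv{Q}(t)-\bv{\mu}(t),\bv{0}]+\bv{A}(t)
\end{equation}
The arrivals $\bv{A}(t)$, service rates $\bv{\mu}(t)$ and penalties $\bv{x}(t)$ are known functions of $(k(t),\bv{\omega}(t),I(t))$, where $I(t)$ belongs to an arbitrary set $\script{I}$. The first two are non-negative and bounded, and $\bv{x}^{min}\le\bv{x}(t)\le\bv{x}^{max}$ for finite vectors $\bv{x}^{min}$, $\bv{x}^{max}$.

Fix $\theta\in[0,1)$. Each slot is independently an \emph{exploration event of type $k$} with probability $\theta/K$ for each $k$, and such an event forces $k(t)=k$. With the remaining probability $1-\theta$ the choice is free. The outcome is $\bv{\omega}(t)=\bv{\omega}_{k(t)}(t)$, where $\bv{\omega}_k(t)$ has distribution $F_k$. The potential outcomes of different slots, the exploration events, the initial state and any private randomness of the controller are mutually independent. Policies are causal, and $\script{H}(t)$ denotes the history before slot $t$.

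Given a convex $f:\mathbb{R}^M\to\mathbb{R}$, a linear map $\bv{h}$ and a vector $\bv{b}$, the problem is:
\begin{eqnarray}
\mbox{Minimize:} & \limsup_{t\to\infty} f(\overline{\bv{x}}(t)) \label{eq:min}\\
\mbox{Subject to:} & \limsup_{t\to\infty}\bv{h}(\overline{\bv{x}}(t))\le\bv{b} \label{eq:st}\\
& \mbox{Strong stability of $\bv{Q}(t)$} \label{eq:stable}
\end{eqnarray}
Here \emph{strong stability} means that $\frac1t\sum_{\tau<t}\expect{\norm{\bv{Q}(\tau)}}$ stays bounded, while \emph{mean rate stability} means that $\expect{\norm{\bv{Q}(t)}}/t\to0$. Let $f^*_\theta$ be the infimum in (\ref{eq:min})-(\ref{eq:stable}) over all policies that respect the exploration events, including those that know the $F_k$.

\subsection{Auxiliary Variables and Virtual Queues}

Write $f(\bv{x})=l(\bv{x})+\tilde f(\tilde{\bv{x}})$, where $l$ is affine, $\tilde f$ is convex, and $\tilde{\bv{x}}$ is a sub-vector of $\bv{x}$. Fix $\sigma>0$. On each slot the controller also selects an auxiliary vector $\bv{\gamma}(t)$ in the box $\tilde{\bv{x}}^{min}-\sigma\bv{1}\le\bv{\gamma}\le\tilde{\bv{x}}^{max}+\sigma\bv{1}$, and it updates two vectors of virtual queues:
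\begin{equation}\label{eq:virtual}
\bv{U}(t+1)=\max[\bv{U}(t)+\bv{h}(\bv{x}(t))-\bv{b},\bv{0}],\qquad
\bv{Z}(t+1)=\bv{Z}(t)+\tilde{\bv{x}}(t)-\bv{\gamma}(t)
\end{equation}
Collect the backlogs, their nominal increments, and the slot cost as follows:
\[
\bv{\Theta}\triangleq[\bv{Q};\bv{U};\bv{Z}],\qquad
\bv{y}\triangleq[\bv{A}-\bv{\mu};\ \bv{h}(\bv{x})-\bv{b};\ \tilde{\bv{x}}-\bv{\gamma}],\qquad
p\triangleq l(\bv{x})+\tilde f(\bv{\gamma})
\]
Let $p_{min}$ and $p_{max}$ be the extreme values of $p$ as $\bv{x}$ and $\bv{\gamma}$ range over their boxes, and put $p_{diff}\triangleq p_{max}-p_{min}$. This is the smallest admissible value of the constant $l_{diff}+\tilde f_{diff}$ in \cite{neely}.

\subsection{The Lyapunov Function}

Define $L(t)\triangleq\frac12\expect{\bv{\Theta}(t)\cdot\bv{\Theta}(t)}$. We assume that $\bv{Q}(0)$ and $\bv{U}(0)$ are non-negative and that $L(0)$ is finite. Backlogs change by a bounded amount per slot, so every $L(t)$ is finite. Squaring (\ref{eq:q}) and (\ref{eq:virtual}) gives:
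\begin{equation}\label{eq:drift}
L(t+1)-L(t)\le B+\expect{\bv{\Theta}(t)\cdot\bv{y}(t)}
\end{equation}
whenever $2B$ bounds the expected sum of the squared entries of $\bv{A}$, $\bv{\mu}$, $\bv{h}(\bv{x})-\bv{b}$ and $\tilde{\bv{x}}-\bv{\gamma}$. Below, $B$ may be \emph{any} constant for which (\ref{eq:drift}) holds on all slots.\footnote{This is the only property of $B$ used in the proofs of \cite{neely}. The sufficient condition printed in Lemma 2 there has $(\mu-A)^2$ where squaring gives $(\mu^2+A^2)/2$, and it needs correcting. Take one queue, zero cost, $\sigma=1$, and the two actions $(\mu,A)=(1,0)$ and $(4,4)$. The printed condition allows $B=1$, so that (\ref{eq:thm-q}) would bound the average backlog by $1$. Yet exact max-weight decisions can cycle through the backlogs $0,4,3,2,1$.}

\begin{lem}\label{lem:rate} (Constraint Lemma) If $L(t)=o(t^2)$, then all queues are mean rate stable and $\limsup_{t\to\infty}\overline{\bv{y}}(t)\le\bv{0}$, which includes (\ref{eq:st}). Moreover:
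\begin{equation}\label{eq:aux}
\overline{\tilde{\bv{x}}}(t)-\overline{\bv{\gamma}}(t)\to\bv{0}
\end{equation}
and $f(\overline{\bv{x}}(t))\le\overline{p}(t)+o(1)$.
\end{lem}
\begin{IEEEproof}
By the Cauchy-Schwarz inequality, $\expect{\norm{\bv{\Theta}(t)}}=O(\sqrt{L(t)})=o(t)$. The updates give $\bv{y}(t)\le\bv{\Theta}(t+1)-\bv{\Theta}(t)$, with equality in the $\bv{Z}$ entries. Averaging proves the claim about $\overline{\bv{y}}(t)$ and (\ref{eq:aux}). Jensen's inequality gives $l(\overline{\bv{x}}(t))+\tilde f(\overline{\bv{\gamma}}(t))\le\overline{p}(t)$. The last claim now follows from (\ref{eq:aux}), as $\tilde f$ is uniformly continuous on its box.
\end{IEEEproof}

\subsection{The Performance Theorem}

For a parameter $V\ge0$, define the \emph{score} of slot $t$:
\[ R(t)\triangleq Vp(t)+\bv{\Theta}(t)\cdot\bv{y}(t) \]
The \emph{max-weight value} $R^{mw}(t)$ is the least value of $\expect{R(t)\mid\bv{\Theta}(t)}$ over all slot-$t$ decisions that respect the exploration events. As in \cite{neely}, minima over decisions are taken to be attained by measurable choices. The quantity called $RHS$ in \cite{neely} is $B$ plus the conditional mean of the score.

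A \emph{stationary policy} applies one randomized rule on every slot, ignores the history, and selects each option with probability at least $\theta/K$. It can therefore be run so as to respect the exploration events. The assumptions are those of \cite{neely}.

\emph{Assumption 1 (Feasibility):} Some stationary policy has a mean penalty $\bv{x}^*$ with $f(\bv{x}^*)=f^*_\theta$ and $\bv{h}(\bv{x}^*)\le\bv{b}$, and has $\expect{\bv{A}-\bv{\mu}}\le\bv{0}$.

\emph{Assumption 2 (Slackness):} For some $\epsilon_{max}>0$, some stationary policy has a mean penalty $\bv{x}'$ with $\bv{h}(\bv{x}')-\bv{b}\le-\epsilon_{max}\bv{1}$, and has $\expect{\bv{A}-\bv{\mu}}\le-\epsilon_{max}\bv{1}$.

\emph{Assumption 3 (Approximate Scheduling):} There are non-negative constants $C,\epsilon_V,\epsilon_Q,\epsilon_U,\epsilon_Z$ such that the policy in use satisfies, on every slot:
\begin{equation}\label{eq:approx}
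\expect{R(t)}\le\expect{R^{mw}(t)}+C+V\epsilon_V+\expect{\epsilon_Q\norm{\bv{Q}(t)}+\epsilon_U\norm{\bv{U}(t)}+\epsilon_Z\norm{\bv{Z}(t)}}
\end{equation}

\begin{thm}\label{thm:1} (Performance Theorem) Let Assumptions 1-3 hold, with $\epsilon_Q,\epsilon_U<\epsilon_{max}$ and $\epsilon_Z<\sigma$. Define:
\[
\epsilon_{approx}\triangleq\min[\epsilon_{max}-\epsilon_Q,\ \epsilon_{max}-\epsilon_U,\ \sigma-\epsilon_Z],\qquad
\alpha\triangleq\max\left[\frac{\epsilon_Q}{\epsilon_{max}},\frac{\epsilon_U}{\epsilon_{max}},\frac{\epsilon_Z}{\sigma}\right]
\]
Then (\ref{eq:st}), (\ref{eq:stable}) and (\ref{eq:aux}) hold, and for every $t\ge1$:
\begin{equation}\label{eq:thm-q}
\frac1t\sum_{\tau=0}^{t-1}\expect{\norm{\bv{\Theta}(\tau)}}\le\frac{B+C+V(p_{diff}+\epsilon_V)}{\epsilon_{approx}}+\frac{L(0)}{\epsilon_{approx}\,t}
\end{equation}
If $V>0$, then also:
\begin{equation}\label{eq:thm-cost}
\limsup_{t\to\infty}f(\overline{\bv{x}}(t))\le f^*_\theta+\epsilon_V+\alpha\,p_{diff}+\frac{B+C}{V}
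\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{thm}\label{thm:2} (Variable $V(t)$) Let Assumptions 1 and 2 hold. Suppose that, from some slot on, $V(t)$ is non-decreasing and (\ref{eq:approx}) holds with deterministic time-dependent parameters. Suppose also that $V(t)\to\infty$, $V(t)=o(t)$, $C(t)=o(V(t))$, and that $\epsilon_V(t),\epsilon_Q(t),\epsilon_U(t),\epsilon_Z(t)$ tend to $0$. Then (\ref{eq:st}) and (\ref{eq:aux}) hold, all queues are mean rate stable, and $f(\overline{\bv{x}}(t))\to f^*_\theta$.
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

This contains the case stated in \cite{neely}, where $V(t)=V_0(t-t_0+1)^{\beta_2}$ and $C(t)=O(t^{\beta_1})$ with $0<\beta_1<\beta_2<1$.

\section{Learning the Max-Weight Functional}

It is convenient to treat $V(t)$, which may be constant, as one more weight. Define:
\[
\bv{q}(t)\triangleq[V(t);\bv{\Theta}(t)],\qquad
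\bv{g}(k,\bv{\omega},I)\triangleq[l(\bv{x});\ \bv{A}-\bv{\mu};\ \bv{h}(\bv{x});\ \tilde{\bv{x}}]
\]
where $\bv{x}$, $\bv{A}$, $\bv{\mu}$ are evaluated at $(k,\bv{\omega},I)$. The score separates as:
\begin{equation}\label{eq:split}
R(t)=\bv{q}(t)\cdot\bv{g}(k(t),\bv{\omega}(t),I(t))+\left[V(t)\tilde f(\bv{\gamma}(t))-\bv{Z}(t)\cdot\bv{\gamma}(t)\right]-\bv{U}(t)\cdot\bv{b}
\end{equation}
The best $I(t)$ and $\bv{\gamma}(t)$ can thus be found without knowing any distribution. The optimized first term, and its mean under option $k$ at the current weights, are:
\[
J(t)\triangleq\min_{I\in\script{I}}\bv{q}(t)\cdot\bv{g}(k(t),\bv{\omega}(t),I),\qquad
e_k(t)\triangleq\int\min_{I\in\script{I}}\left[\bv{q}(t)\cdot\bv{g}(k,\bv{\omega},I)\right]dF_k(\bv{\omega})
\]
The max-weight value is attained by choosing, on a free slot, an option that minimizes $e_k(t)$. Only these $K$ numbers have to be learned.

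\subsection{The Algorithm}

The following is Approach 2 of \cite{neely}. Let $\theta>0$, let $\hat W(t)$ be a deterministic sequence of positive integers, and put $W_0\triangleq\hat W(0)$.
\begin{itemize}
\item (Initialization) Start with empty queues on slot $-KW_0$. On the negative slots, cycle through the options $W_0$ times, using $V(t)=V(0)$. These slots count as exploration events.
\item (Estimates) For $t\ge0$, let $W(t)$ be the largest integer not exceeding $\hat W(t)$ such that every type has been explored at least $W(t)$ times before slot $t$. Let $\script{S}_k(t)$ consist of the latest $W(t)$ type-$k$ exploration slots before $t$, and set:
\[ \tilde e_k(t)\triangleq\frac{1}{W(t)}\sum_{\tau\in\script{S}_k(t)}J(\tau) \]
\item (Stage 1) Unless an exploration event dictates the option, use a minimizer $\tilde k(t)$ of $\tilde e_k(t)$.
\item (Stage 2) On every slot, choose $I(t)$ and $\bv{\gamma}(t)$ to minimize (\ref{eq:split}), store $J(t)$, and update the queues.
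\end{itemize}

\subsection{Analysis of the Algorithm}

Let $G$ bound the magnitude of every entry of $\bv{g}$. Let $D$ be such that, for each fixed $k$, every entry of $\bv{g}$ stays in an interval of length $D$. (This plays the role of $y_{diff}^{max}$ in \cite{neely}.) Let $d$ bound $\norm{\bv{q}(t+1)-\bv{q}(t)}$, and put $c\triangleq(G+D)d$. For constant $V$, the number $d$ only has to bound the one-slot change of the backlogs. In that case none of these constants depends on $V$, the window, $\theta$ or the backlog.

\begin{thm}\label{thm:3} (Fixed Window) With $\theta>0$, constant $V$, and $\hat W(t)=W$ for all $t$, the algorithm satisfies Assumption 3 with:
\[
C=\frac{cWK^2(1+\theta)}{\theta},\qquad
\epsilon_V=\epsilon_Q=\epsilon_U=\epsilon_Z=\frac{KD}{2\sqrt W}
\]
\end{thm}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Under Assumptions 1 and 2, the conclusions of Theorem \ref{thm:1} therefore hold for the algorithm as soon as $KD/(2\sqrt W)<\min[\epsilon_{max},\sigma]$.

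\begin{thm}\label{thm:4} (Growing Window) Let Assumptions 1 and 2 hold with $\theta>0$. Run the algorithm with $V(t)=V_0(t+1)^{\beta_2}$ and with $\hat W(t)$ equal to $(t+1)^{\beta_1}$ rounded up or down, where $V_0>0$ and $0<\beta_1<\beta_2<1$. Then (\ref{eq:st}) and (\ref{eq:aux}) hold, all queues are mean rate stable, and $f(\overline{\bv{x}}(t))\to f^*_\theta$.
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\emph{Remark 1:} Approach 1 of \cite{neely} recomputes each stored cost with the current weights $\bv{q}(t)$. This alters the term from slot $\tau$ by at most $Gd(t-\tau)$. Hence inequality (\ref{eq:one-option}) below holds for that estimator with $c+Gd$ in place of $c$, and so do Theorems \ref{thm:3} and \ref{thm:4}.

\section{Conclusion}

With bounded increments, max-weight learning is an instance of tracking a slowly moving mean by a moving average. The fluctuation of the average gives the error proportional to the weights, and the age of the samples gives the additive constant. Slackness of the constraints absorbs the first error when the window is long enough, and a large $V$ makes the second negligible in the cost.

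\section*{Appendix A --- Proof of Theorem \ref{thm:1}}

\begin{IEEEproof}
Fix a slot $t$. Write $\Phi\triangleq\expect{R^{mw}(t)}$, let $\Lambda$ be the last expectation in (\ref{eq:approx}), and define:
\[ \Gamma\triangleq\expect{\epsilon_{max}\norm{\bv{Q}(t)}+\epsilon_{max}\norm{\bv{U}(t)}+\sigma\norm{\bv{Z}(t)}} \]
The max-weight value obeys two bounds:
\begin{equation}\label{eq:two}
\Phi\le Vf^*_\theta,\qquad \Phi+\Gamma\le Vp_{max}
\end{equation}
For the first, evaluate the mean score of the policy of Assumption 1 with $\bv{\gamma}=\tilde{\bv{x}}^*$. Its $\bv{Q}$ and $\bv{U}$ terms are non-positive and its $\bv{Z}$ term vanishes. For the second, use the policy of Assumption 2 with $\bv{\gamma}=\tilde{\bv{x}}'+\sigma\,\mathrm{sgn}(\bv{Z}(t))$, which makes $\expect{\bv{\Theta}(t)\cdot\bv{y}(t)}\le-\Gamma$.

By (\ref{eq:drift}) and (\ref{eq:approx}):
\begin{equation}\label{eq:slot}
L(t+1)-L(t)+V\expect{p(t)}\le B+C+V\epsilon_V+\Phi+\Lambda
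\end{equation}
Comparing coefficients shows that $\Lambda\le\Gamma-\epsilon_{approx}\expect{\norm{\bv{\Theta}(t)}}$ and $\Lambda\le\alpha\Gamma$. Since $0\le\alpha\le1$ and $f^*_\theta\ge p_{min}$, the bounds (\ref{eq:two}) give:
\begin{align}
\Phi+\Lambda&\le Vp_{max}-\epsilon_{approx}\expect{\norm{\bv{\Theta}(t)}} \label{eq:a}\\
\Phi+\Lambda&\le(1-\alpha)\Phi+\alpha(\Phi+\Gamma)\le V(f^*_\theta+\alpha\,p_{diff}) \label{eq:b}
\end{align}
Insert (\ref{eq:a}) in (\ref{eq:slot}), use $p\ge p_{min}$, and sum over the first $t$ slots:
\[ L(t)+\epsilon_{approx}\sum_{\tau=0}^{t-1}\expect{\norm{\bv{\Theta}(\tau)}}\le L(0)+t\left[B+C+V(p_{diff}+\epsilon_V)\right] \]
This proves (\ref{eq:thm-q}) and (\ref{eq:stable}). It also shows that $L(t)=O(t)$, so Lemma \ref{lem:rate} yields (\ref{eq:st}) and (\ref{eq:aux}). For $V>0$, inserting (\ref{eq:b}) instead and summing gives:
\[ \overline{p}(t)\le f^*_\theta+\epsilon_V+\alpha\,p_{diff}+\frac{B+C}{V}+\frac{L(0)}{Vt} \]
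The last claim of Lemma \ref{lem:rate} turns this into (\ref{eq:thm-cost}).
\end{IEEEproof}

If $f=l$, then $\overline{p}(t)=f(\overline{\bv{x}}(t))$. If in addition the queues start empty, the cost bound holds for every $t\ge1$.

\section*{Appendix B --- Proof of Theorem \ref{thm:2}}

\begin{IEEEproof}
Discarding finitely many slots changes none of the limits. We may thus assume that the hypotheses hold from slot $0$, with $V(t)>0$ and $\alpha(t)\le1$. Combine (\ref{eq:slot}) and (\ref{eq:b}), divide by $V(t)$, and use $V(t+1)\ge V(t)$:
\[
\frac{L(t+1)}{V(t+1)}-\frac{L(t)}{V(t)}+\expect{p(t)}\le f^*_\theta+\epsilon_V(t)+\alpha(t)p_{diff}+\frac{B+C(t)}{V(t)}=f^*_\theta+o(1)
\]
Averaging over slots gives:
\[ \frac{L(t)}{tV(t)}+\overline{p}(t)\le f^*_\theta+o(1) \]
Because $\overline{p}(t)\ge p_{min}$, we get $L(t)=O(tV(t))=o(t^2)$. Lemma \ref{lem:rate} now gives the constraints, mean rate stability, and $\limsup_{t\to\infty} f(\overline{\bv{x}}(t))\le f^*_\theta$.

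The matching lower bound is stated without proof in \cite{neely}. It rests on the standard fact that a stationary policy can reproduce any time average (compare \cite[Section II]{simple}). Fix $t$ and $\lambda\in(0,1)$, and consider the following stationary policy. With probability $\lambda$ it follows the policy of Assumption 2. Otherwise it draws $\tau$ uniformly from $\{0,\ldots,t-1\}$, privately simulates the history $\script{H}(\tau)$ of the given policy, and responds to the actual exploration event and outcome as that policy would on slot $\tau$.

Its mean penalty is $\lambda\bv{x}'+(1-\lambda)\overline{\bv{x}}(t)$. Since $\limsup\overline{\bv{y}}(t)\le\bv{0}$, for large $t$ its means of $\bv{A}-\bv{\mu}$ and $\bv{h}(\bv{x})-\bv{b}$ are at most $-\lambda\epsilon_{max}/2$ in every entry. It then meets (\ref{eq:st}), and squaring (\ref{eq:q}) and summing over slots shows that it meets (\ref{eq:stable}). By the definition of $f^*_\theta$ and convexity:
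\[ f^*_\theta\le\lambda f(\bv{x}')+(1-\lambda)f(\overline{\bv{x}}(t))\quad\mbox{for all large $t$} \]
Take the $\liminf$ in $t$, and then let $\lambda\to0$.
\end{IEEEproof}

\section*{Appendix C --- Proof of Theorem \ref{thm:3}}

The following lemma holds for any filtration $\script{H}(\tau)$ and involves no independence.

\begin{lem}\label{lem:average} (Moving Average Lemma) Let $e(\tau)$ and $r(\tau)\ge0$ be integrable and $\script{H}(\tau)$-measurable, and let them change by at most $a_1$ and $a_2$ per slot, respectively. Let $\script{S}$ be a fixed set of $W$ slots before $t$, the earliest being $s=t-T$. For $\tau\in\script{S}$, let $J(\tau)$ be $\script{H}(\tau+1)$-measurable, with mean $e(\tau)$ and variance at most $r(\tau)^2$ given $\script{H}(\tau)$. Then:
\[ \expect{\Big|\frac1W\sum_{\tau\in\script{S}}J(\tau)-e(t)\Big|}\le\frac{\expect{r(t)}}{\sqrt W}+(a_1+2a_2)T \]
\end{lem}
\begin{IEEEproof}
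The quantity inside the absolute value is within $a_1T$ of $X\triangleq\frac1W\sum_{\tau\in\script{S}}[J(\tau)-e(\tau)]$. The summands are martingale differences. Given $\script{H}(s)$, they are therefore uncorrelated, with mean zero and variance at most $(r(s)+a_2T)^2$. Hence:
\[ \expect{|X|\mid\script{H}(s)}\le\sqrt{\expect{X^2\mid\script{H}(s)}}\le\frac{r(s)+a_2T}{\sqrt W} \]
Take expectations, and use $r(s)\le r(t)+a_2T$ and $W\ge1$.
\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:3})
We let $V(t)$ and $\hat W(t)$ vary until the last step. Fix $t\ge0$ and $k$, and let $T_k(t)\triangleq t-\min\script{S}_k(t)$ be the age of the oldest type-$k$ sample in use.

Condition on the times and types of the exploration events before slot $t$. This makes $W(t)$ and $\script{S}_k(t)$ deterministic. It does not affect the potential outcomes, so $\bv{\omega}_k(\tau)$ still has distribution $F_k$ given $\script{H}(\tau)$. Thus, for $\tau\in\script{S}_k(t)$, the stored cost $J(\tau)$ has conditional mean $e_k(\tau)$. Given $\bv{q}(\tau)$, it lies in a fixed interval of length $D\norm{\bv{q}(\tau)}$, so its conditional standard deviation is at most $r(\tau)\triangleq D\norm{\bv{q}(\tau)}/2$. Finally, each function $\bv{q}\mapsto\bv{q}\cdot\bv{g}$ is $G$-Lipschitz, and minima and averages preserve this property. So $e_k(\tau)$ changes by at most $Gd$ per slot. Apply Lemma \ref{lem:average} with $a_1=Gd$ and $a_2=Dd/2$, and then remove the conditioning:
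\begin{equation}\label{eq:one-option}
\expect{|\tilde e_k(t)-e_k(t)|}\le\frac D2\,\expect{\frac{\norm{\bv{q}(t)}}{\sqrt{W(t)}}}+c\,\expect{T_k(t)}
\end{equation}

The algorithm departs from the max-weight decisions only by using $\tilde k=\tilde k(t)$ on a free slot, in place of a minimizer $j$ of $e_k(t)$. By (\ref{eq:split}), this raises the mean score by $(1-\theta)\expect{e_{\tilde k}(t)-e_j(t)}$. When $\tilde k\ne j$, the inequality $\tilde e_{\tilde k}\le\tilde e_j$ gives:
\[ e_{\tilde k}-e_j\le(e_{\tilde k}-\tilde e_{\tilde k})+(\tilde e_j-e_j)\le\sum_{k=1}^K|\tilde e_k-e_k| \]
Summing (\ref{eq:one-option}) over $k$ therefore yields:
\begin{equation}\label{eq:gap}
\expect{R(t)}-\expect{R^{mw}(t)}\le\frac{KD}{2}\,\expect{\frac{\norm{\bv{q}(t)}}{\sqrt{W(t)}}}+c\sum_{k=1}^K\expect{T_k(t)}
\end{equation}

To bound the ages, scan backward from slot $t-1$. Each non-negative slot is a type-$k$ event independently with probability $\theta/K$. On average, at most $\hat W(t)K/\theta$ such slots are scanned before $\hat W(t)$ events are found or these slots run out. There are only $KW_0$ negative slots, so:
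\begin{equation}\label{eq:age}
\expect{T_k(t)}\le\hat W(t)K/\theta+KW_0
\end{equation}
For a fixed window we have $W(t)=\hat W(t)=W_0=W$. Since $\norm{\bv{q}}=V+\norm{\bv{Q}}+\norm{\bv{U}}+\norm{\bv{Z}}$, inequalities (\ref{eq:gap}) and (\ref{eq:age}) give (\ref{eq:approx}) with the stated constants.
\end{IEEEproof}

\section*{Appendix D --- Proof of Theorem \ref{thm:4}}

\begin{IEEEproof}
Here $W_0=1$, and $V(t)$ grows by at most $V_0$ per slot. So $d$ is finite, and (\ref{eq:gap}) and (\ref{eq:age}) apply. If $W(t)<\hat W(t)$, then the window of some type $j$ holds every sample of that type, including the one from initialization. In that case $T_j(t)>t$, and so $\norm{\bv{q}(t)}\le V_0+d(K+T_j(t))$. As $W(t)\ge1$, in all cases we have:
\[ \frac{\norm{\bv{q}(t)}}{\sqrt{W(t)}}\le\frac{\norm{\bv{q}(t)}}{\sqrt{\hat W(t)}}+V_0+dK+d\sum_{k=1}^KT_k(t) \]
Substitute this in (\ref{eq:gap}) and use (\ref{eq:age}). Then (\ref{eq:approx}) holds with all four $\epsilon$ parameters equal to $KD/(2\hat W(t)^{1/2})$, which tends to $0$, and with $C(t)=O(\hat W(t))=o(V(t))$. Theorem \ref{thm:2} completes the proof.
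\end{IEEEproof}

\end{document}
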